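\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\hub}{\mathsf h}
\DeclareMathOperator{\tr}{tr}

\title{Subsampling in reproducing kernel Hilbert spaces\\ with vanishing regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel method can be trained on a reweighted subsample of a large dataset, and limit theorems tell which points to draw. Vayness and Sangnier (2026) proved such theorems for a non-vanishing ridge penalty, and left the non-regularized target open. We settle that case. For bounded kernels and convex, possibly nonsmooth losses, we obtain a Gaussian approximation of the subsampling estimator and the leading term of its excess risk. The range of penalties is sharp up to a logarithm. We deduce the probabilities that minimize the risk and estimate them from a pilot sample. They can improve the rate of convergence of the L-optimal scheme: for a Mat\'ern kernel and Cauchy covariates, the excess risk with $s$ points drops from about $s^{-2/3}$ to $s^{-4/5}$.
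\end{abstract}

\section{Introduction}

Fitting a kernel machine to $n$ observations involves an $n\times n$ Gram matrix, which is out of reach for many current datasets. One may approximate the kernel, for instance by the Nystr\"om method (Rudi et al., 2015), or compress the data by thinning (Gong et al., 2024). A simpler option is to draw $s\ll n$ observations at random and to weight each of them by its inverse probability. One then has to choose these probabilities.

In parametric models, the choice is read off the asymptotic covariance of the estimator (Wang et al., 2018; Ting and Brochu, 2018; Ma et al., 2020; Wang et al., 2022), and stratification can reduce this covariance further (Wang et al., 2026). Vayness and Sangnier (2026) brought the approach to reproducing kernel Hilbert spaces (RKHSs). Their main theorems state that the subsampled risk minimizer (SRM) is asymptotically normal at rate $\sqrt s$. They lead to L-optimal probabilities, proportional to the norm of the gradient of the loss.

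These theorems, like that of Hable (2012) for the full sample, require a smooth loss and a penalty $\lambda$ with a positive limit. The estimator then converges to a regularized predictor, and its excess risk does not vanish in general. The extension to the non-regularized risk minimizer is the first open problem listed by Vayness and Sangnier (2026). The difficulty is that the inverse Hessian blows up as $\lambda\to0$, so that the effective dimension grows with $s$.

Vanishing penalties have mostly been studied on the full sample. Shang and Cheng (2013) linearize smoothing splines, for smooth criteria and uniformly bounded eigenfunctions, when the squared effective dimension is $o(n)$. Rates are known for least squares (Fischer and Steinwart, 2020), self-concordant losses (Marteau-Ferey et al., 2019) and convex regression losses (Kalogridis, 2026). Comparing subsampling schemes asks for more. We need leading constants for data-dependent weights, with a remainder that is small relative to the variance of the scheme at hand.

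We prove a linearization and a Gaussian approximation of this kind. When the loss derivative is bounded, they hold as soon as $s\lambda/\log s\to\infty$, whatever the bounded kernel, and the Gaussian approximation can fail at $\lambda=1/s$. Only the conditional risk has to be smooth, so quantile regression is covered. We then compute the excess risk. It shows that L-optimal probabilities miss a leverage factor, which can cost a power of $s$.

As in convexity arguments for M-estimators (Pollard, 1991), we compare the SRM with the minimizer of a quadratic. In our range of penalties, the risk need not be close to a quadratic on the relevant balls. We therefore bound it from below by a Huber functional, and use this functional as the offset of a Rademacher process in the sense of Liang et al.\ (2015). The Gaussian coupling adapts an idea of Bonis (2020).

Section~\ref{sec:back} sets the framework and Section~\ref{sec:asym} states the limit theorems. Section~\ref{sec:var} derives the optimal probabilities, Section~\ref{sec:pilot} estimates them, and Section~\ref{sec:rates} compares them with the L-optimal ones. Proofs are in Appendix~\ref{sec:proofs}.

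\section{Background}\label{sec:back}

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)\in\mathcal X\times\mathcal Y\subset\R^d\times\R$, with law $P$ and empirical measure $P_n$. We write $Pf$ for the integral of $f$, even if $f$ is random. The loss $\ell:\R\times\mathcal Y\to[0,\infty)$ is measurable and convex in its first argument, with right derivative $\ell'$. Let $\HH$ be the RKHS of a kernel $k$, and $K_x=k(x,\cdot)$. The risk $L(h)=\E\,\ell(h(X),Y)$ is assumed finite on $\HH$, and $h_\lambda$ is the minimizer of $L(h)+\frac\lambda2\|h\|_\HH^2$.

Throughout, $s=s_n\le n$ tends to infinity, and $\lambda=\lambda_n>0$ is deterministic and tends to some $\lambda_0\ge0$. The case of interest is $\lambda_0=0$. The index $n$ is often omitted.

\subsection{Assumptions}

\begin{assumption}\label{a:kernel}
The kernel is measurable, $\HH$ is separable, $\sup_xk(x,x)\le\kappa^2$ and $\E k(X,X)>0$.
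\end{assumption}

\begin{assumption}\label{a:target}
There is a bounded function $h_0$ such that $\|h_{\lambda_n}-h_0\|_\infty\to0$.
\end{assumption}

If $\lambda_0>0$, this holds with $h_0=h_{\lambda_0}$. If $\lambda_0=0$ and $L$ has a minimizer in $\HH$, it holds with $h_0$ the minimizer of smallest norm, since Tikhonov regularization converges to it in $\HH$. Targets outside $\HH$ are also allowed.

We fix a version of the law of $Y$ given $X$. For a constant $\tau_0>0$ and $z=(x,y)$, let
\[
\bar\ell'(x,t)=\E[\ell'(h_0(x)+t,Y)\mid X=x],\qquad
\Lambda(z)=\sup_{|t|\le\tau_0}|\ell'(h_0(x)+t,y)| .
\]

\begin{assumption}\label{a:loss}
There are a measurable $a:\mathcal X\to[a_-,a_+]\subset(0,\infty)$ and $\eta:(0,\tau_0]\to[0,\frac12]$ with $\eta(0+)=0$ such that, for all $x$ and $|t|,|t'|\le\tau\le\tau_0$,
\[
|\bar\ell'(x,t)-\bar\ell'(x,t')-a(x)(t-t')|\le\eta(\tau)\,a(x)\,|t-t'| .
\]
Moreover, $\upsilon(M)=\sup_x\E[\Lambda(Z)^2\one_{\{\Lambda(Z)>M\}}\mid X=x]$ tends to $0$ as $M\to\infty$.
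\end{assumption}

The logistic loss always satisfies Assumption~\ref{a:loss}. Least squares does, with $a=1$, when the squared residuals are conditionally uniformly integrable. The pinball loss does when the conditional densities of $Y$ are equicontinuous at $h_0(x)$ and their values $a(x)$ there are bounded above and away from zero.

\subsection{Leverage and range of the penalty}

Define $H=\E[a(X)K_X\otimes K_X]$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and the regularized Hessian $A=H+\lambda\,\mathrm{id}$. We use the norms
\[
\|u\|_a^2=P[au^2],\qquad\|u\|_A^2=\langle Au,u\rangle_\HH=\|u\|_a^2+\lambda\|u\|_\HH^2,
\]
and the two functions
\[
\sigma(x)=\|A^{-1}K_x\|_A=\sup_{\|u\|_A\le1}u(x),\qquad\nu(x)=\|A^{-1}K_x\|_a\le\sigma(x).
\]
The function $\sigma^2$ is the ridge leverage. Set
\[
\bar\sigma=P\sigma,\qquad D=P\sigma^2,\qquad N=\sup_x\sigma(x)^2 .
\]
Then $\bar\sigma^2\le D\le N\le\kappa^2/\lambda$, and $\bar\sigma$ is bounded away from $0$. Up to constants, $D$ is the usual effective dimension $\tr(HA^{-1})$.

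\begin{assumption}\label{a:range}
There are $B_n\ge1$ such that $\upsilon(B_n)=o(\lambda)$ and $B_n^2N\log(s/\lambda)=o(s)$.
\end{assumption}

If $\Lambda$ is bounded, as it is for Lipschitz losses, this reads $N\log(s/\lambda)=o(s)$ and follows from $s\lambda/\log s\to\infty$. For least squares with Gaussian noise, $s\lambda/\log^2s\to\infty$ is enough. If $\lambda_0>0$, the assumption holds with $B_n=s^{1/4}$.

\section{Asymptotics of subsampling}\label{sec:asym}

Let $\mathcal F_n$ be generated by the data and by any auxiliary randomness used to build the probabilities $\pi_1,\dots,\pi_n>0$. Set $q_i=n\pi_i$. Given $\mathcal F_n$, the multiplicities $\gamma_i$ are drawn in one of two ways.

\paragraph{Subsampling with replacement}
Here $\sum_i\pi_i=1$ and $(\gamma_i)_i$ is Multinomial with parameters $s$ and $(\pi_i)_i$. We set $\iota=1$.

\paragraph{Subsampling without replacement}
In Poisson subsampling, $\sum_i\pi_i\le1$, $\pi_i\le1/s$, and the $\gamma_i$ are independent Bernoulli variables with means $s\pi_i$. We set $\iota=0$. The full sample is the case $s=n$, $\pi_i=1/n$.

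\medskip
In both cases, let $P^*f=s^{-1}\sum_i\gamma_if(Z_i)/q_i$. The SRM $h^*$ minimizes over $\HH$
\[
\mathcal R^*(h)=\frac1s\sum_{i=1}^n\frac{\gamma_i}{q_i}\,\ell(h(X_i),Y_i)+\frac{\lambda^*}2\|h\|_\HH^2,
\]
where $\lambda^*>0$ may be random.

\begin{assumption}\label{a:floor}
There are deterministic measurable functions $\chi=\chi_n:\mathcal X\to[1,n/s]$ such that $P\chi\le2$ and $\max_i\chi(X_i)/q_i=O_\PP(1)$.
\end{assumption}

With $\chi\equiv1$, this is implied by Assumption~5 of Vayness and Sangnier (2026). A nonconstant $\chi$ records where the scheme oversamples, and gives smaller remainders. Indeed, the scale of our results is
\[
r^2=\frac Ts,\qquad\text{where }T=P[\sigma^2/\chi].
\]
By the Cauchy--Schwarz inequality and the bounds on $\chi$,
\begin{equation}\label{e:T}
\max(\bar\sigma^2/2,\ sD/n)\le T\le D .
\end{equation}

\begin{assumption}\label{a:pen}
$|\lambda^*/\lambda-1|\,(1+\sqrt\lambda\,\|h_\lambda\|_\HH/r)\to0$ in probability.
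\end{assumption}

This holds for $\lambda^*=\lambda$. For a constant $\lambda$, it follows from $\sqrt s(\lambda^*-\lambda)\to0$ in probability. Let $g(z)=\ell'(h_0(x),y)K_x$.

\begin{theorem}[Linearization of $h^*$]\label{t:lin}
Under Assumptions \ref{a:kernel}--\ref{a:pen}, let $U=-A^{-1}(P^*-P)g$ and $v=h^*-h_\lambda-U$. For both strategies, $\|U\|_A=O_\PP(r)$ and
\[
P\big[|v|\wedge v^2\big]+\lambda\|v\|_\HH^2=o_\PP(r^2).
\]
\end{theorem}

To obtain a deterministic covariance, the probabilities must stabilize.

\begin{assumption}\label{a:stab}
One has $D\sup_x(\sigma(x)/\chi(x))^2=o(sT)$. There are deterministic positive functions $\bar q=\bar q_n$, with $P\bar q=1$ if $\iota=1$ and $\bar q\le n/s$ if $\iota=0$, such that $\sup_z\chi(x)/\bar q(z)=O(1)$ and
\[
\frac1n\sum_{i=1}^n\Lambda(Z_i)^2\sigma(X_i)^2\Big|\frac1{q_i}-\frac1{\bar q(Z_i)}\Big|=o_\PP(T).
\]
\end{assumption}

For instance, take $\pi_i\propto\psi(Z_i)$ for a fixed integrable $\psi$ with $\inf\psi>0$. Under Assumptions \ref{a:kernel}--\ref{a:range}, Assumptions \ref{a:floor} and \ref{a:stab} then hold with $\chi\equiv1$ and $\bar q=\psi/P\psi$. In the Poisson case, $q_i$ and $\bar q$ are truncated at $n/s$.

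When $\lambda\to0$, the laws of $\sqrt s(h^*-h_\lambda)$ are generally not tight, so we express normality by a coupling.

\begin{theorem}[Gaussian approximation of $h^*$]\label{t:gauss}
Under Assumptions \ref{a:kernel}--\ref{a:stab}, one can define, on an extension of the probability space, centered Gaussian elements $G_n$ of $\HH$ with covariance
\[
\Sigma_n=P\Big[\Big(\frac1{\bar q}+\iota\frac sn\Big)g\otimes g\Big]-\Big(\iota+\frac sn\Big)Pg\otimes Pg,
\]
such that $v'=h^*-h_\lambda-s^{-1/2}A^{-1}G_n$ satisfies
\[
P\big[|v'|\wedge v'^2\big]=o_\PP(r^2).
\]
Suppose in addition that $\chi\equiv1$, and that either $\lambda_0>0$ or $\mu_j\asymp j^{-b}$ for some $b>1$. Then one can also ensure $\lambda\|v'\|_\HH^2=o_\PP(r^2)$.
\end{theorem}

\begin{corollary}[Non-regularized risk minimizer]\label{c:zero}
Suppose that $\lambda_0=0$, that $h_0$ is the minimizer of $L$ in $\HH$ with smallest norm, and that $s\lambda=O(T)$. Then $Pg=0$, and Theorems \ref{t:lin} and \ref{t:gauss} hold with $h_0$ in place of $h_\lambda$.
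\end{corollary}

For $\chi\equiv1$ and $\mu_j\asymp j^{-b}$, the corollary covers the minimax tuning $\lambda\asymp s^{-b/(b+1)}$. If moreover $\E[\ell'(h_0(X),Y)^2/\bar q(Z)\mid X]$ is bounded away from zero, the Gaussian term has exact order $r$ in $\|\cdot\|_a$ and in $\sqrt\lambda\|\cdot\|_\HH$. It then dominates the remainder.

\begin{remark}
For $\lambda=\lambda_0>0$, $\pi_i\propto\psi(Z_i)$ and $s/n\to c$, Theorem~\ref{t:gauss} gives the limit laws in $\HH$ of Theorems 3.2 and 3.3 of Vayness and Sangnier (2026). The two sets of hypotheses are not nested. We need neither a smooth loss nor fourth moments, but our conditions are uniform in $x$.
\end{remark}

\begin{remark}
The range $s\lambda/\log s\to\infty$ is sharp up to the logarithm. Take $\mathcal X=\{1,2,\dots\}$, $k(x,x')=\one_{\{x=x'\}}$ and $\PP(X=j)=p_j=6/(\pi j)^2$. Let $Y$ be an independent symmetric sign. Use least squares, uniform probabilities and $\lambda^*=\lambda=1/s$. Then $h_\lambda=0$ and $r^2\asymp s^{-1/2}$. Each $j\in[\sqrt s,2\sqrt s]$ is absent from the subsample with probability at least $1-6/\pi^2$, and then $h^*(j)=0$. The Gaussian term at $j$ has variance of order $p_j/(s(p_j+\lambda)^2)\asymp1$. So, under any coupling, $\PP(|v'(j)|\ge c)\ge c$ for some $c>0$. These points have total mass of order $r^2$. Hence $P[|v'|\wedge v'^2]\ge c'r^2$ with probability at least $c/2$, for some $c'>0$.
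\end{remark}

\section{Variance reduction}\label{sec:var}

With a vanishing penalty, schemes can be ranked by their excess risk. Define
\[
\psi_\lambda(z)=|\ell'(h_0(x),y)|\,\nu(x),\qquad
V(\pi)=\frac1n\sum_{i=1}^n\frac{\psi_\lambda(Z_i)^2}{n\pi_i}+\iota\frac snP_n\psi_\lambda^2 .
\]
Write $[t]_R$ for $t$ clipped to $[-R,R]$. Let $R\in(\|h_0\|_\infty,\infty]$ be such that $\E[|\ell'(t,Y)|\mid X=x]$ is bounded over $x$ and real $|t|\le R$. For a Lipschitz loss one may take $R=\infty$, so that nothing is clipped.

\begin{theorem}[Excess risk of $h^*$]\label{t:risk}
Under Assumptions \ref{a:kernel}--\ref{a:pen}, suppose that $T\to\infty$ and $\bar\ell'(X,0)=0$ almost surely. Then
\[
L([h^*]_R)-L(h_0)=\frac12\|h_\lambda-h_0\|_a^2+\frac{V(\pi)}{2s}+o_\PP\big(\|h_\lambda-h_0\|_a^2+r^2\big).
\]
\end{theorem}

The condition $\bar\ell'(X,0)=0$ says that $h_0$ is a Bayes predictor. It follows from $Pg=0$ when $\lambda_0=0$ and $\HH$ is dense in $L^2(P_X)$. The probabilities may depend on the whole dataset in any way allowed by Assumption~\ref{a:floor}.

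\begin{proposition}[Optimal probabilities]\label{p:opt}
Every scheme satisfies
\[
V(\pi)\ge(P_n\psi_\lambda)^2+\iota\frac snP_n\psi_\lambda^2 .
\]
With the convention $0/0=0$, equality holds for Multinomial subsampling with $\pi_i\propto\psi_\lambda(Z_i)$. For Poisson subsampling, these probabilities truncated at $1/s$ give $V(\pi)\le(P_n\psi_\lambda)^2+\frac snP_n\psi_\lambda^2$.
\end{proposition}

The form of $\psi_\lambda$ is familiar from parametric models, where it corresponds to influence-function and root-leverage sampling (Ting and Brochu, 2018; Ma et al., 2020; Wang et al., 2022). Theorem~\ref{t:risk} is what justifies it when the effective dimension grows. The L-optimal function is $|\ell'(h_0(x),y)|\sqrt{k(x,x)}$. For a stationary kernel it does not account for the density of $X$, whereas $\nu$ does.

\begin{example}[Mat\'ern kernel on a cube]
Let $k$ be the Mat\'ern kernel of integer Sobolev order $m>d/2$, and $\theta=d/(2m)$. Let $X$ have a density $p$ on $[0,1]^d$, with $ap$ continuous and positive. By Pauwels et al.\ (2018, Corollary~1), at interior points $\sigma^2\sim c\lambda^{-\theta}(ap)^{\theta-1}$ as $\lambda\to0$, where $c$ depends only on $k$. The map $\lambda\mapsto\lambda\sigma(x)^2$ is concave with derivative $\nu(x)^2$, so the monotone density theorem gives $\nu^2\sim(1-\theta)\sigma^2$. The optimal probabilities are thus asymptotically proportional to
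\[
|\ell'(h_0(x),y)|\,\big(a(x)p(x)\big)^{-(1-\theta)/2}.
\]
In median regression, for example, the L-optimal scheme is uniform, while this one favors sparse and noisy regions.
\end{example}

\section{Piloted subsampling estimator}\label{sec:pilot}

The function $\psi_\lambda$ involves $h_0$, $a$ and the law of $X$. Let $\tilde h$ and $\tilde a\ge0$ be $\mathcal F_n$-measurable pilot estimators of the first two. From the first $k_n\le n$ observations, set
\[
\hat H=\frac1{k_n}\sum_{j\le k_n}\tilde a(X_j)K_{X_j}\otimes K_{X_j},\qquad\hat A=\hat H+\lambda\,\mathrm{id},
\]
and let $\hat\sigma(x)=\|\hat A^{-1/2}K_x\|_\HH$ and $\hat\nu(x)=\|\hat H^{1/2}\hat A^{-1}K_x\|_\HH$. For a fixed $\alpha\in(0,1]$, define
\begin{equation}\label{e:psihat}
\hat\Psi(z)=|\ell'(\tilde h(x),y)|\,\hat\nu(x)+\alpha\big(\hat\sigma(x)+P_n\hat\sigma\big),\qquad
\Psi=\psi_\lambda+\alpha(\sigma+\bar\sigma).
\end{equation}

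\begin{theorem}[Piloted subsampling]\label{t:pilot}
Under Assumptions \ref{a:kernel}--\ref{a:range}, suppose that $\|\tilde h-h_0\|_\infty+\|\tilde a-a\|_\infty=o_\PP(1)$ and $N\log(s/\lambda)=o(k_n)$. Let $\pi_i\propto\hat\Psi(Z_i)$ and $\bar q=\Psi/P\Psi$. In the Poisson case, truncate them at $1/s$ and $n/s$ respectively. Then Assumptions \ref{a:floor} and \ref{a:stab} hold with $\chi=(1+\sigma/\bar\sigma)\wedge(n/s)$. Moreover $T\le\bar\sigma^2+sD/n$, and
\[
V(\pi)\le(P\psi_\lambda)^2+2\alpha\bar\sigma P\psi_\lambda+\frac snP\psi_\lambda^2+o_\PP(T).
\]
\end{theorem}

The preceding theorems therefore apply to the piloted estimator, with $r^2\le\bar\sigma^2/s+D/n$ instead of $D/s$. If $P\psi_\lambda\asymp\bar\sigma$ and $sD=o(n\bar\sigma^2)$, its value of $V$ is within a factor $1+O(\alpha)+o_\PP(1)$ of the lower bound in Proposition~\ref{p:opt}.

Assumption~\ref{a:range} leaves room for $k_n=o(s)$. When $L$ has a minimizer in $\HH$ and $\lambda_0=0$, one may take for $\tilde h$ the empirical risk minimizer on the pilot sample, with a penalty $\lambda'\to0$ such that $k_n\lambda'^2\to\infty$. Indeed, strong convexity gives $\|\tilde h-h_{\lambda'}\|_\HH=O_\PP(k_n^{-1/2}/\lambda')$. One may take $\tilde a=1$ for least squares and $\tilde a=e^{\tilde h}/(1+e^{\tilde h})^2$ for the logistic loss. The pinball loss requires a conditional density estimate.

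\begin{algo}[Piloted estimator]\leavevmode
\begin{enumerate}
\item Compute $\tilde h$, $\tilde a$ and $\mathbf K=\big(\sqrt{\tilde a(X_i)\tilde a(X_j)}\,k(X_i,X_j)\big)_{i,j\le k_n}$.
\item For each observed $x$, let $\mathbf k_x=\big(\sqrt{\tilde a(X_j)}\,k(X_j,x)\big)_{j\le k_n}$ and $\mathbf c_x=(\mathbf K+k_n\lambda I)^{-1}\mathbf k_x$. Then $\hat\nu(x)^2=k_n\|\mathbf c_x\|^2$ and $\hat\sigma(x)^2=(k(x,x)-\mathbf k_x^\top\mathbf c_x)/\lambda$.
\item Subsample with the probabilities of Theorem~\ref{t:pilot} and minimize $\mathcal R^*$.
\end{enumerate}
\end{algo}

\section{Comparison of rates}\label{sec:rates}

\subsection{Setting}

The quantities $\bar\sigma^2$ and $D$ can have different orders. Let $k$ be the Mat\'ern kernel on $\R^d$ of integer Sobolev order $m>d/2$, and $\theta=d/(2m)$. Let $X$ have a density
\[
p(x)\asymp(1+\|x\|)^{-d/\beta},\qquad\theta<\beta<(1+\theta)/2 .
\]
Let $h_0\in\HH$, and let $Y-h_0(X)$ be standard Gaussian and independent of $X$. We use $\ell(t,y)=(t-y)^2/2$ and $\lambda^*=\lambda$, with either subsampling strategy.

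\subsection{Results}

\begin{theorem}[Polynomial gain over L-optimal subsampling]\label{t:rate}\leavevmode
\begin{enumerate}
\item[(i)] Let $s\le n^{(1+\theta)/(1+\beta)}$ and $\lambda=s^{-1/(1+\theta)}$. For every $h_0\in\HH$, the scheme of Theorem~\ref{t:pilot} gives
\[
L(h^*)-L(h_0)=O_\PP\big(s^{-1/(1+\theta)}\big).
\]
So does $\pi_i\propto(1+\|X_i\|)^{d(1-\theta)/(2\beta)}$, truncated at $1/s$ in the Poisson case.
\item[(ii)] There is $h_0\in\HH$ with the following property. Let $\tilde h$ be consistent in $\HH$, let $\alpha\in(0,1]$, and use the piloted L-optimal probabilities of Vayness and Sangnier (2026),
\[
\pi_i=(1-\alpha)\frac{|\tilde h(X_i)-Y_i|}{\sum_j|\tilde h(X_j)-Y_j|}+\frac\alpha n,
\]
truncated in the same way. For every $\lambda\to0$ with $s\lambda/\log^2s\to\infty$, there is $c>0$ such that, with probability tending to one,
\[
L(h^*)-L(h_0)\ge c\,s^{-1/(1+\beta)}(\log s)^{-2}.
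\]
\end{enumerate}
\end{theorem}

For Cauchy covariates on $\R$ and $m=2$, one has $\beta=1/2$ and $\theta=1/4$, so the two exponents are $4/5$ and $2/3$. Part (ii) includes the full sample, as the Poisson case $\alpha=1$, $s=n$. In this example, $n^{5/6}$ independently drawn points thus achieve the full-sample exponent, for which the L-optimal scheme needs $n^{1-o(1)}$ points.

\section{Conclusion and discussion}

The subsampled risk minimizer remains approximately Gaussian when the penalty vanishes, down to penalties of order $1/s$ up to a logarithm. Its excess risk is minimized by probabilities that combine the residual with a leverage term. For heavy-tailed covariates, this term changes the rate of convergence.

Several questions remain. We do not know whether the logarithm in Assumption~\ref{a:range} can be removed. The approximation is in norm, and for $\lambda\to0$ it does not give a limit law at a prescribed point. The hinge loss falls outside Assumption~\ref{a:loss}. Finally, Algorithm~1 uses $nk_n$ kernel evaluations, like the L-optimal pilot step, but $O(nk_n^2)$ arithmetic operations. The explicit probabilities of Theorem~\ref{t:rate}(i) avoid this cost in one setting. We have not run numerical experiments.

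\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adams, R. and Fournier, J. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.

Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21.

Gong, A., Choi, K. and Dwivedi, R. (2024). Supervised kernel thinning. \emph{NeurIPS}.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. \emph{J. Multivariate Anal.} 106.

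Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.

Ma, P., Zhang, X., Xing, X., Ma, J. and Mahoney, M. (2020). Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. \emph{AISTATS}.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{COLT}.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127.

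Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. \emph{NeurIPS}.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.

Powers, R. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16.

Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. \emph{NeurIPS}.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. \emph{Ann. Statist.} 41.

Ting, D. and Brochu, E. (2018). Optimal subsampling with influence functions. \emph{NeurIPS}.

Vayness, E. and Sangnier, M. (2026). Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260.

Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

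Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113.

Wang, J., Zou, J. and Wang, H. (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. \emph{IEEE Trans. Inform. Theory} 68.
\par}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

Assumptions \ref{a:kernel}--\ref{a:range} are in force and $n$ is large. We write
\[
e_\lambda=h_\lambda-h_0,\qquad g_\lambda(z)=\ell'(h_\lambda(x),y)K_x,\qquad\phi(x)=A^{-1/2}K_x,\qquad J=H^{1/2}A^{-1/2}.
\]
Then $\|\phi\|_\HH=\sigma$, $\|J\phi\|_\HH=\nu$ and $\|J\|\le1$. For $0\le t\le\tau_0$, let
\[
\omega_t(z)=\ell'(h_0(x)+t,y)-\ell'(h_0(x)-t,y)\in[0,2\Lambda(z)].
\]
Functions of $x$ are also viewed as functions of $z$.

\subsection{Subsampling intermediate results}

\begin{lemma}\label{l:basic}\leavevmode
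\begin{enumerate}
\item[(a)] $\sup_x\E[\omega_t^2\mid X=x]\to0$ as $t\to0$.
\item[(b)] $Pg_\lambda=-\lambda h_\lambda$. If $\lambda_0=0$, then $Pg=0$.
\item[(c)] If $f=f_n$ is deterministic and $0\le f\le(1+\Lambda)\sigma$, then $(P_n-P)f=o_\PP(1)$ and $(P_n-P)f^2=o_\PP(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assumption~\ref{a:loss} gives $\E[\omega_t\mid X]\le3a_+t$. Hence $\E[\omega_t^2\mid X]\le6Ma_+t+4\upsilon(M)$ for every $M$.

(b) For $u\in\HH$, Assumption~\ref{a:loss} gives $L(h_\lambda+tu)-L(h_\lambda)=t\langle Pg_\lambda,u\rangle_\HH+O(t^2)$ as $t\to0$. This proves the first claim. The second follows from $\lambda\|h_\lambda\|_\HH^2\le2L(0)$ and $\|Pg_\lambda-Pg\|_\HH\le\kappa P\omega_{\|e_\lambda\|_\infty}\to0$.

(c) The variance of $P_nf$ is $O(D/n)=o(1)$. For fixed $M\ge1$, that of $P_n[f^2\one_{\{\Lambda\le M\}}]$ is $O(ND/n)=o(D^2)$. Finally, $P[f^2\one_{\{\Lambda>M\}}]\le4\upsilon(M)D$.
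\end{proof}

\begin{lemma}\label{l:op}
Let $H_m=m^{-1}\sum_{j\le m}a(X_j)K_{X_j}\otimes K_{X_j}$. If $N\log(s/\lambda)=o(m)$, then $\|A^{-1/2}(H_m-H)A^{-1/2}\|=o_\PP(1)$.
\end{lemma}

\begin{proof}
We use the operator Bernstein inequality (Minsker, 2017; see the appendix of Fischer and Steinwart, 2020). Let $\xi_j$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\|\xi_j\|\le b$ and $\E\xi_j^2\preceq S$, where $S$ is of trace class. Let $l=\log(2e\tr S/\|S\|)$. For a universal $c$ and every $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1m\sum_{j\le m}\xi_j-\E\xi_1\Big\|\le c\Big(\frac{tbl}m+\sqrt{\frac{t\|S\|l}m}\Big).
\]
Take $\xi_j=a(X_j)\phi(X_j)\otimes\phi(X_j)$, $b=a_+N$ and $S=bHA^{-1}$. Then $\|S\|\le b$ and $\tr S/\|S\|=O(1/\lambda)$.
\end{proof}

From now on we use Assumption~\ref{a:floor}, except when verifying it. For $c_0\in(0,1]$, consider the $\mathcal F_n$-measurable event
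\[
\mathcal A_n=\{q_i\ge c_0\chi(X_i)\text{ for all }i\}\cap\{P_nu^2\le2\|u\|_A^2/a_-\text{ for all }u\in\HH\}.
\]
By Lemma~\ref{l:op}, $\liminf_n\PP(\mathcal A_n)\to1$ as $c_0\to0$. It is therefore enough to prove statements in probability on $\mathcal A_n$, for each fixed $c_0$. We write $\E^\circ[\cdot]=\E[\,\cdot\,\one_{\mathcal A_n}]$. Constants $C$ may depend on $c_0$.

The difference $P^*-P$ is the sum of two \emph{blocks}, $P_n-P$ and $P^*-P_n$. The second is always studied conditionally on $\mathcal F_n$, on $\mathcal A_n$. Each block has the form $\MM-\mu$, where $\MM f=\sum_jw_jf(\zeta_j)$, the pairs $(w_j,\zeta_j)$ are independent, and $\mu=\E\MM$:
\begin{itemize}
\item for $P_n-P$, $(w_j,\zeta_j)=(1/n,Z_j)$;
\item for Multinomial subsampling, $(w_j,\zeta_j)=(1/(sq_{I_j}),Z_{I_j})$, where $I_1,\dots,I_s$ are the drawn indices;
\item for Poisson subsampling, $(w_j,\zeta_j)=(\gamma_j/(sq_j),Z_j)$.
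\end{itemize}
Let $\bar n=n$ in the first case and $\bar n=s$ otherwise. In all cases,
\begin{equation}\label{e:block}
w_j\le\frac1{c_0s\chi(\zeta_j)},\qquad w_j\le\frac1{c_0\bar n},\qquad\sum_j\PP(w_j>0)\le\bar n,\qquad\mu u^2\le\frac{2\|u\|_A^2}{a_-}.
\end{equation}
Let $\MM^\varepsilon f=\sum_j\varepsilon_jw_jf(\zeta_j)$, with independent random signs $\varepsilon_j$. For a deterministic Hilbert-valued $f$, independence gives
\begin{equation}\label{e:second}
\max\big(\E^\circ\|(\MM-\mu)f\|^2,\ \E^\circ\|\MM^\varepsilon f\|^2\big)\le\frac{P[\|f\|^2/\chi]}{c_0s}.
\end{equation}
For $f(z)=b(z)A^{-1}K_x$ and the norm $\|\cdot\|_A$, the right-hand side is at most $c_0^{-1}r^2\sup_x\E[b^2\mid X=x]$. Below, $bK$ denotes the map $z\mapsto b(z)K_x$.

\begin{lemma}\label{l:tail}
Fix $t,c_1>0$ and let $b=b_n$ be deterministic with $|b|\le c_1\Lambda$. Let $W=A^{-1}(P^*-P)(bK)$, or $W=A^{-1}\MM^\varepsilon(bK)$ for one of the blocks. Then
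\[
\E^\circ P(|W|-t)_+^2=o(\lambda r^2).
\]
In the first case, one also has $\max_{i:\gamma_i>0}|W(X_i)|=o_\PP(1)$.
\end{lemma}

\begin{proof}
As $t$ is arbitrary, we may treat each block separately. Write $W=W_1+W_2$, by splitting $b$ according to $\Lambda\le B_n$ or $\Lambda>B_n$. By \eqref{e:second}, $\E^\circ\|W_2\|_A^2=o(\lambda r^2)$. Hence $\E^\circ PW_2^2=o(\lambda r^2)$. Since $\|u\|_\infty^2\le\kappa^2\|u\|_A^2/\lambda$, we also have $\E^\circ\|W_2\|_\infty^2=o(1)$.

Let $u_x=A^{-1}K_x$. Then $u_x(x')=u_{x'}(x)$, $\|u_x\|_\infty\le N$ and $\mu u_x^2\le2N/a_-$. Put $\delta=B_n^2N/\bar n$. By \eqref{e:block}, $W_1(x)$ is a sum of independent centered terms, each of size $O(\delta)$, with total variance $O(\delta)$, uniformly in $x$. Bernstein's inequality gives a constant $c>0$ such that
\begin{equation}\label{e:bern}
\PP(|W_1(x)|>y)\le2e^{-cy/\delta}\qquad(y\ge t/4).
\end{equation}
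The same bound holds if one term is omitted.

We have $\delta\log(\bar n/\lambda)\to0$ by Assumption~\ref{a:range}, because $y\mapsto\log(y/\lambda)/y$ decreases on $[s,\infty)$. Integrating \eqref{e:bern} thus gives $\E(|W_1(x)|-t)_+^2=o(\lambda/s)$, uniformly in $x$. This is $o(\lambda r^2)$ by \eqref{e:T}, which proves the first claim.

In $W_1(\zeta_j)$, the $j$th term is at most $t/4$ in absolute value. The other terms form a function independent of $(w_j,\zeta_j)$. Therefore
\[
\sum_j\PP\big(w_j>0,\ |W_1(\zeta_j)|>t/2\big)\le2\bar n\,e^{-ct/(4\delta)}\to0 .
\]
In both blocks, every subsampled point is some $\zeta_j$ with $w_j>0$. The second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lin}}

Let $\hub_\tau(t)=\int_0^t[y]_\tau\,dy$ be the Huber function. For $u\in\HH$, set
\[
Q_\tau(u)=P[a\,\hub_\tau(u)]+\frac\lambda2\|u\|_\HH^2,\qquad
\mathcal E_\tau(u)=\Big(1+\frac{a_+\kappa^2}\lambda\Big)P\big[a(|u|-\tau/2)_+^2\big].
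\]
Convexity and $\hub_\tau(2t)\le4\hub_\tau(t)$ give $\hub_\tau(t+t')\le2\hub_\tau(t)+2\hub_\tau(t')$. Both inequalities carry over to $Q_\tau$. Also $Q_\tau(u)\le\frac12\|u\|_A^2$.

\begin{lemma}\label{l:gap}
For all $u,W\in\HH$,
\[
Q_\tau(u)-\langle W,u\rangle_A+\tfrac12\|W\|_A^2\ge\tfrac14Q_\tau(u-W)-\mathcal E_\tau(W).
\]
\end{lemma}

\begin{proof}
For $|b|\le\tau/2$, one has $\hub_\tau(t)-bt+b^2/2\ge\hub_{\tau/2}(t-b)$. Indeed, both sides vanish at $t=b$, and the derivative of the left-hand side is $t-b$ clipped to an interval containing $[-\tau/2,\tau/2]$. Moreover $\hub_{\tau/2}\ge\hub_\tau/2$. With $b=[W]_{\tau/2}$ and $e=W-b$, we get pointwise
\begin{align*}
\hub_\tau(u)-Wu+W^2/2&=\big(\hub_\tau(u)-bu+b^2/2\big)-e(u-W)-e^2/2\\
&\ge\tfrac14\hub_\tau(u-W)-e(u-W)-e^2 .
\end{align*}
Multiply by $a$, integrate, and add $\frac\lambda2\|u-W\|_\HH^2$. To conclude, use
\[
|P[ae(u-W)]|\le\frac\lambda4\|u-W\|_\HH^2+\frac{a_+\kappa^2}\lambda P[ae^2].\qedhere
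\]
\end{proof}

For a function $\varphi(z,t)$ and $u\in\HH$, we write $\varphi(u)$ for $z\mapsto\varphi(z,u(x))$.

\begin{lemma}\label{l:offset}
Fix $\tau,\vartheta,b_0>0$. Let $\varphi=\varphi_n$ be deterministic, with $\varphi(z,0)=0$ and $\varphi(z,\cdot)$ Lipschitz with constant $b(z)\le2\Lambda(z)$. If $\E[b^2\mid X]\le b_0^2$, then
\[
\E^\circ\sup_{u\in\HH}\big\{|(P^*-P)\varphi(u)|-\vartheta Q_\tau(u)\big\}\le\Big(\frac{16\,b_0^2}{c_0\vartheta}+o(1)\Big)r^2 .
\]
\end{lemma}

\begin{proof}
The supremum is at most the sum, over two blocks and two signs, of the nonnegative variables $\sup_u\{\pm(\MM-\mu)\varphi(u)-\frac\vartheta2Q_\tau(u)\}$. By symmetrization, each has mean at most $2\E\sup_u\{\MM^\varepsilon\varphi(u)-\frac\vartheta4Q_\tau(u)\}$.

The contraction lemma of Meir and Zhang (2003, Lemma~5) states the following. If $|f_j(u)-f_j(u')|\le|\tilde f_j(u)-\tilde f_j(u')|$ for all $j,u,u'$, then for any function $c$,
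\[
\E\sup_u\Big\{c(u)+\sum_j\varepsilon_jf_j(u)\Big\}\le\E\sup_u\Big\{c(u)+\sum_j\varepsilon_j\tilde f_j(u)\Big\}.
\]
Applying it given the $(w_j,\zeta_j)$, we may replace $\varphi(u)$ by $bu$. With $W=\frac4\vartheta A^{-1}\MM^\varepsilon(bK)$, the bound becomes
\[
\frac\vartheta2\,\E\sup_u\{\langle W,u\rangle_A-Q_\tau(u)\}\le\frac\vartheta4\E\|W\|_A^2+\frac\vartheta2\E\,\mathcal E_\tau(W),
\]
by Lemma~\ref{l:gap}. Under $\E^\circ$, the first term is at most $4b_0^2r^2/(c_0\vartheta)$ by \eqref{e:second}, and the second is $o(r^2)$ by Lemma~\ref{l:tail}. For the block $P_n-P$, both bounds hold without the restriction to $\mathcal A_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lin}]
The bound on $U$ follows from \eqref{e:second}. Let $\tau_1=\tau_0/2$ and fix $\epsilon\in(0,1/48]$. By Lemma~\ref{l:basic}(a), we can choose $\tau\le\tau_1$ with $\eta(2\tau)\le\epsilon$ and $\E[\omega_{2\tau}^2\mid X]\le\epsilon^2$. For large $n$, $\|e_\lambda\|_\infty\le\tau$. In this proof, $C$ does not depend on $\epsilon$ or $\tau$. For $\varsigma\in(0,\infty]$, let
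\[
\rho_\varsigma(z,t)=\int_0^t\big(\ell'(h_\lambda(x)+[t']_\varsigma,y)-\ell'(h_\lambda(x),y)\big)\,dt' .
\]
This is nonnegative and nondecreasing in $\varsigma$, and $\rho_\infty$ is the first-order Taylor remainder of the loss. The function $\bar\rho=\rho_{\tau_1}-\rho_\tau$ is convex in $t$, because its derivative is nondecreasing. It vanishes on $[-\tau,\tau]$ and is $2\Lambda$-Lipschitz. The function $\rho_\tau$ is $\omega_{2\tau}$-Lipschitz. Conditioning on $X$ and using Assumption~\ref{a:loss}, we get for all $u\in\HH$
\begin{equation}\label{e:mean}
\big|P\rho_\tau(u)-P[a\hub_\tau(u)]\big|\le\epsilon Q_\tau(u),\qquad P\bar\rho(u)\ge\tfrac12(Q_{\tau_1}-Q_\tau)(u).
\end{equation}
Define
\[
\Delta=\sup_u\{|(P^*-P)\rho_\tau(u)|-\epsilon Q_\tau(u)\},\quad
\Delta'=\sup_u\{|(P^*-P)\bar\rho(u)|-\epsilon^{-1/2}Q_\tau(u)\}.
\]
By Lemma~\ref{l:offset}, $\E^\circ\Delta\le(C\epsilon+o(1))r^2$ and $\E^\circ\Delta'\le(C\sqrt\epsilon+o(1))r^2$.

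\emph{Step 1: a bound at level $\tau$.}
Let $W=-A^{-1}(P^*-P)g_\lambda$ and $F(u)=\mathcal R^*(h_\lambda+u)-\mathcal R^*(h_\lambda)$. By Lemma~\ref{l:basic}(b),
\[
F(u)=-\langle W,u\rangle_A+P^*\rho_\infty(u)+\frac\lambda2\|u\|_\HH^2+\frac{\lambda^*-\lambda}2\big(\|u\|_\HH^2+2\langle h_\lambda,u\rangle_\HH\big).
\]
By Assumption~\ref{a:pen}, the last term is $o_\PP(1)(\lambda\|u\|_\HH^2+r^2)$, uniformly in $u$. So, with probability tending to one, for all $u$,
\begin{equation}\label{e:F}
\big|F(u)+\langle W,u\rangle_A-Q_\tau(u)-P^*(\rho_\infty-\rho_\tau)(u)\big|\le3\epsilon Q_\tau(u)+\Delta+\epsilon r^2 .
\end{equation}
By Lemma~\ref{l:tail}, we may also assume that $|W|\le\tau$ at all subsampled points. Then $P^*(\rho_\infty-\rho_\tau)(W)=0$, and \eqref{e:F} gives
\[
F(W)\le-\tfrac12\|W\|_A^2+\tfrac32\epsilon\|W\|_A^2+\Delta+\epsilon r^2 .
\]
Let $\hat u=h^*-h_\lambda$ and $\tilde v=\hat u-W$. We use \eqref{e:F}, Lemma~\ref{l:gap} and $Q_\tau(\hat u)\le2Q_\tau(\tilde v)+\|W\|_A^2$ to get
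\[
F(\hat u)\ge-\big(\tfrac12+3\epsilon\big)\|W\|_A^2+\big(\tfrac14-6\epsilon\big)Q_\tau(\tilde v)+P^*\bar\rho(\hat u)-\mathcal E_\tau(W)-\Delta-\epsilon r^2 .
\]
Since $F(\hat u)\le F(W)$, it follows that
\begin{equation}\label{e:Xi}
\tfrac18Q_\tau(\tilde v)+P^*\bar\rho(\hat u)\le\Xi:=5\epsilon\|W\|_A^2+\mathcal E_\tau(W)+2\Delta+2\epsilon r^2 .
\end{equation}
By \eqref{e:second} and Lemma~\ref{l:tail}, $\E^\circ\Xi\le(C\epsilon+o(1))r^2$.

\emph{Step 2: from $\tau$ to the fixed level $\tau_1$.}
This step is needed because $\tau$ depends on $\epsilon$. At the subsampled points $\bar\rho(-W)=0$, so convexity gives $P^*\bar\rho(\tilde v/2)\le\frac12P^*\bar\rho(\hat u)\le\Xi$. By the definition of $\Delta'$ and \eqref{e:Xi},
\[
P\bar\rho(\tilde v/2)\le\Xi+8\epsilon^{-1/2}\Xi+\Delta' .
\]
The second inequality in \eqref{e:mean} now yields
\[
Q_{\tau_1}(\tilde v)\le4Q_{\tau_1}(\tilde v/2)\le4Q_\tau(\tilde v)+8P\bar\rho(\tilde v/2)\le C\epsilon^{-1/2}\Xi+8\Delta' .
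\]
The right-hand side has $\E^\circ$-mean at most $(C\sqrt\epsilon+o(1))r^2$. The left-hand side does not depend on $\epsilon$, so it is $o_\PP(r^2)$.

Finally, $v=\tilde v+W-U$, and $\E^\circ\|W-U\|_A^2=o(r^2)$ by \eqref{e:second} and Lemma~\ref{l:basic}(a). Hence $Q_{\tau_1}(v)=o_\PP(r^2)$. This is the claim, because $\hub_{\tau_1}(t)\asymp|t|\wedge t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gauss} and Corollary~\ref{c:zero}}

Let $\mathcal W_2$ be the quadratic Wasserstein distance. The proof of the next lemma follows the interpolation approach of Bonis (2020). For identically distributed summands, see also Eldan et al.\ (2020).

\begin{lemma}\label{l:clt}
Let $S=\sum_j\xi_j$ be a finite sum of independent centered vectors of $\R^p$ with $\|\xi_j\|\le b$. Let $\Theta$ be its covariance and $t_0\ge\tr\Theta$. If $\delta=b\sqrt{p/t_0}\in(0,1]$, then
\[
\mathcal W_2(S,\mathcal N(0,\Theta))\le8\,\delta^{1/3}\sqrt{t_0}.
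\]
\end{lemma}

\begin{proof}
Let $\Omega=(\Theta+(t_0/p)I)^{1/2}$, so that $\|\Omega\|_{\rm HS}^2\le2t_0$. Replace $\xi_j$ by $\Omega^{-1}\xi_j$. Now $\|\xi_j\|\le\delta$ and $\Theta\preceq I$, and we must bound $\mathcal W_2(\Omega S,\Omega\Gamma)$ for $\Gamma\sim\mathcal N(0,\Theta)$.

Let $\epsilon=\delta^{1/3}$ and $\Gamma'\sim\mathcal N(0,I)$, with $(\xi_j)$, $\Gamma$ and $\Gamma'$ independent. For $t\in[0,1]$, the vector $\Gamma_t=\sqrt{1-t^2}\,\Gamma+\epsilon\Gamma'$ has covariance $\Theta_t\succeq\epsilon^2I$. Put $S_t=tS+\Gamma_t$ and $\Upsilon=\Theta_t^{-1}\Gamma_t$. Since $\E[\Gamma\mid\Gamma_t]=\sqrt{1-t^2}\,\Theta\Upsilon$, the derivative $\dot S_t$ satisfies, for $t<1$,
\[
\E[\dot S_t\mid S_t]=\E[S-t\Theta\Upsilon\mid S_t].
\]
Let $c_{ij}=t^2\langle\xi_i,\Theta_t^{-1}\xi_j\rangle\in[-1,1]$ and $E_j=\exp(-t\langle\xi_j,\Upsilon\rangle-c_{jj}/2)$. The density $E_j$ shifts $\Gamma_t$ by $-t\xi_j$. So, for bounded measurable $f$,
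\[
\E[\xi_jE_jf(S_t)]=\E[\xi_jf(S_t-t\xi_j)]=0 .
\]
With $R_j=E_j-1+t\langle\xi_j,\Upsilon\rangle$, we deduce
\[
\E[\dot S_t\mid S_t]=\E\Big[t\Big(\sum_j\xi_j\xi_j^\top-\Theta\Big)\Upsilon-\sum_j\xi_jR_j\;\Big|\;S_t\Big].
\]
After multiplication by $\Omega$, the first term has mean square at most
\[
\epsilon^{-2}\sum_j\E\big[\|\Omega\xi_j\|^2\|\xi_j\|^2\big]\le\delta^2\epsilon^{-2}\|\Omega\|_{\rm HS}^2 .
\]
For the second, a Gaussian computation gives $\E[R_iR_j\mid(\xi_l)_l]=e^{c_{ij}}-1-c_{ij}\in[0,c_{ij}^2]$. Separating $j=i$ from $j\ne i$ gives $\E[\sum_jc_{ij}^2\mid\xi_i]\le2\delta^2\epsilon^{-4}$. Hence
\[
\E\Big\|\sum_j\Omega\xi_jR_j\Big\|^2\le\sum_{i,j}\E\big[\|\Omega\xi_i\|^2c_{ij}^2\big]\le2\delta^2\epsilon^{-4}\|\Omega\|_{\rm HS}^2 .
\]
The laws of $\Omega S_t$ form a weakly continuous solution of the continuity equation with velocity $\Omega\,\E[\dot S_t\mid S_t]$. We have shown that its $L^2$ norm is at most $3\epsilon\|\Omega\|_{\rm HS}$. The $\mathcal W_2$-length of such a curve is at most the time integral of this norm (Ambrosio et al., 2008, Theorem~8.3.1). Removing $\epsilon\Gamma'$ at the two ends costs $2\epsilon\|\Omega\|_{\rm HS}$. The total is at most $5\epsilon\sqrt{2t_0}$.
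\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
For a Hilbert-valued $f$, define
\begin{align*}
\Theta^*(f)&=P\Big[\Big(\frac1{\bar q}-(1-\iota)\frac sn\Big)f\otimes f\Big]-\iota\,Pf\otimes Pf,\\
\Theta'(f)&=\frac sn\big(P[f\otimes f]-Pf\otimes Pf\big).
\end{align*}
Both are positive operators, by the constraints on $\bar q$. Their sum $\Theta(f)$ satisfies $\Theta(g)=\Sigma_n$ and $\tr\Theta(f)\le CP[\|f\|^2/\chi]$.

Let $f_0=A^{-1/2}g$ and $S_0=\sqrt s(P^*-P)f_0=-\sqrt sA^{1/2}U$. Let $\mathsf d_n$ be the infimum of
\[
\E\big[1\wedge T^{-1/2}\|J(S_0-\Gamma_0)\|_\HH\big]
\]
over couplings of $S_0$ with a centered Gaussian $\Gamma_0$ of covariance $\Theta(f_0)$. It suffices to prove $\mathsf d_n\to0$. Indeed, $G_n=-A^{1/2}\Gamma_0$ then satisfies $\|U-s^{-1/2}A^{-1}G_n\|_a=o_\PP(r)$, and Theorem~\ref{t:lin} applies.

\emph{Reduction to finite dimension.}
Fix $\epsilon\in(0,1)$ and $M$ with $\upsilon(M)\le\epsilon$. Let $\Pi$ be the spectral projection of $H$ on $[\epsilon\lambda,\infty)$. Its rank $p$ is at most $2a_+D/\epsilon$, and $\|J(\mathrm{id}-\Pi)\|^2\le\epsilon$. So $f=\one_{\{\Lambda\le M\}}\Pi f_0$ satisfies
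\begin{equation}\label{e:trunc}
P\big[\|J(f_0-f)\|_\HH^2/\chi\big]\le C\epsilon T,
\end{equation}
with $C$ independent of $\epsilon$. By \eqref{e:second}, $S=\sqrt s(P^*-P)f$ satisfies $\E^\circ\|J(S_0-S)\|_\HH^2\le C\epsilon T$. Apply $\Theta$ to the pair $(f_0,f)$. The centered Gaussian pair $(\Gamma_0,\Gamma)$ with this covariance likewise satisfies $\E\|J(\Gamma_0-\Gamma)\|_\HH^2\le C\epsilon T$.

\emph{Covariances.}
Write $S=S^*+S'$, with $S^*=\sqrt s(P^*-P_n)f$. The covariance of $S'$ is $\Theta'(f)$. The conditional covariance of $S^*$ is
\[
\hat\Theta=\frac1n\sum_i\Big(\frac1{q_i}-(1-\iota)\frac sn\Big)f(Z_i)\otimes f(Z_i)-\iota\,P_nf\otimes P_nf .
\]
We claim that $\|\hat\Theta-\Theta^*(f)\|_1=o_\PP(T)$ in trace norm. First, replacing $q_i$ by $\bar q(Z_i)$ costs $o_\PP(T)$, by Assumption~\ref{a:stab}. Next, $\|\cdot\|_1^2\le p\|\cdot\|_{\rm HS}^2$ on the range of $\Pi$. Replacing the resulting average by its mean thus has a mean square cost of order
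\[
\frac pnP[\sigma^4/\chi^2]\le p\,\sup_x(\sigma/\chi)^2\,\frac Dn=o(T^2),
\]
by Assumption~\ref{a:stab} and \eqref{e:T}. Finally, $\|Pf\|_\HH\le M/\sqrt{a_-}$ and $\|P_nf-Pf\|_\HH=O_\PP(\sqrt{D/n})$. So the rank-one terms differ by $o_\PP(1)$, which proves the claim.

\emph{Coupling.}
By \eqref{e:block}, the summands of $S^*$ and $S'$ are bounded by $b=2M\sup_x(\sigma/\chi)/(c_0\sqrt s)$, and $b^2p=o(T)$. We apply Lemma~\ref{l:clt} with $t_0=CT$. We also use the inequality of Powers and St{\o}rmer (1970) in the form
\[
\mathcal W_2\big(\mathcal N(0,\Theta_1),\mathcal N(0,\Theta_2)\big)^2\le\|\Theta_1^{1/2}-\Theta_2^{1/2}\|_{\rm HS}^2\le\|\Theta_1-\Theta_2\|_1 .
\]
On $\mathcal A_n$, the conditional law of $S^*$ is thus within $o_\PP(\sqrt T)$ of $\mathcal N(0,\Theta^*(f))$. We can construct $\Gamma^*$ with the latter conditional law, hence independent of $\mathcal F_n$, such that $\|S^*-\Gamma^*\|_\HH=o_\PP(\sqrt T)$ on $\mathcal A_n$. By this independence and Lemma~\ref{l:clt} for $S'$, we have $\mathcal W_2(\Gamma^*+S',\Gamma)=o(\sqrt T)$. Gluing the couplings gives
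\[
\limsup_n\mathsf d_n\le C\sqrt\epsilon+2\limsup_n\PP(\mathcal A_n^c).
\]
Let $\epsilon\to0$, then $c_0\to0$.

For the last assertion, repeat the argument with the identity in place of $J$. Here $T=D$. The left-hand side of \eqref{e:trunc} is now at most $\epsilon D+C\lambda^{-1}\sum_{\mu_j<\epsilon\lambda}\mu_j$. If $\lambda_0>0$, the second term tends to $0$ with $\epsilon$, uniformly in $n$. If $\mu_j\asymp j^{-b}$, it is at most $C\epsilon^{1-1/b}D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:zero}]
Here $\|e_\lambda\|_\HH\to0$. By Assumption~\ref{a:loss} and Lemma~\ref{l:basic}(b),
\[
\tfrac12\|e_\lambda\|_a^2\le\langle Pg_\lambda-Pg,e_\lambda\rangle_\HH=-\lambda\langle h_\lambda,e_\lambda\rangle_\HH=o(\lambda).
\]
Thus $\|e_\lambda\|_A^2=o(\lambda)=o(r^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:risk} and Proposition~\ref{p:opt}}

\begin{lemma}\label{l:quad}
If $T\to\infty$, then $\|e_\lambda+U\|_a^2=\|e_\lambda\|_a^2+V(\pi)/s+o_\PP(\|e_\lambda\|_a^2+r^2)$.
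\end{lemma}

\begin{proof}
Replace $\ell'(h_0(x),y)$ by $b(z)=\ell'(h_0(x),y)\one_{\{\Lambda(z)\le M\}}$ in $U$ and $\psi_\lambda$. Under $\E^\circ$, the change in $U$ has mean square at most $C\upsilon(M)r^2$, and the change in $V(\pi)/s$ has mean at most $C\upsilon(M)r^2$. It is thus enough to treat the truncated quantities, for fixed $M$.

Write $U=U'+U^*$, according to the blocks $P_n-P$ and $P^*-P_n$. Each part is a sum $\sum_j\xi_j$ of independent centered elements of $L^2(aP_X)$, with $\|\xi_j\|_a^2=O(N/s^2)=O(1/s)$. Let $\Theta$ be its covariance. For $f\in L^2(aP_X)$, let $\tilde f=A^{-1}P[afK]$. Then $\langle f,A^{-1}K_x\rangle_a=\tilde f(x)$ and $\|\tilde f\|_A\le\|f\|_a$. By \eqref{e:block}, $\|\Theta\|=O(1/s)$.

This has two consequences. First,
\[
\langle e_\lambda,U'\rangle_a+\langle e_\lambda+U',U^*\rangle_a=O_\PP\big((\|e_\lambda\|_a+r)/\sqrt s\big).
\]
Second, expanding the square gives
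\[
\operatorname{Var}\Big\|\sum_j\xi_j\Big\|_a^2\le\sum_j\E\|\xi_j\|_a^4+2\tr\Theta^2=O(1/s)\tr\Theta=O_\PP(r^2/s).
\]
Since $1/s=o(r^2)$, the cross terms are negligible and each squared norm equals $\tr\Theta+o_\PP(r^2)$.

By \eqref{e:block}, $\|A^{-1}\mu(bK)\|_a=O(1)$. The trace for $U'$ is therefore $(P\psi_\lambda^2+O(1))/n$. The trace for $U^*$ is
\[
\frac1{sn}\sum_i\frac{\psi_\lambda(Z_i)^2}{q_i}-\frac{1-\iota}nP_n\psi_\lambda^2+O(1/s).
\]
By Lemma~\ref{l:basic}(c) and $D/n\le r^2$, their sum is $V(\pi)/s+o_\PP(r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:risk}]
The excess risk equals $P\mathcal L$, where
\[
\mathcal L(x)=\int_0^{[h^*(x)]_R-h_0(x)}\bar\ell'(x,t)\,dt .
\]
Recall that $h^*-h_0=e_\lambda+U+v$. Fix $\tau\le1\wedge(\tau_0/3)$ with $\|h_0\|_\infty+3\tau\le R$. For large $n$, $\|e_\lambda\|_\infty\le\tau$. Let $\mathcal S=\{x:|U(x)|\vee|v(x)|\le\tau\}$.

On $\mathcal S$ there is no clipping, and Assumption~\ref{a:loss} shows that $\mathcal L$ is within a factor $1\pm\eta(3\tau)$ of $\frac a2(e_\lambda+U+v)^2$. Moreover $P[v^2\one_{\mathcal S}]=o_\PP(r^2)$, by Theorem~\ref{t:lin}.

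Outside $\mathcal S$, the choice of $R$ gives $|\mathcal L|\le C(|U|\vee|v|)$. There, both $|\mathcal L|$ and $(e_\lambda+U)^2$ are at most
\[
C_\tau\big((|U|-\tau/2)_+^2+|v|\wedge v^2\big).
\]
The integral of this function is $o_\PP(r^2)$, by Lemma~\ref{l:tail} and Theorem~\ref{t:lin}. As $\tau$ is arbitrarily small, $P\mathcal L=\frac12\|e_\lambda+U\|_a^2+o_\PP(\|e_\lambda\|_a^2+r^2)$. Lemma~\ref{l:quad} concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:opt}]
Since $n^{-1}\sum_iq_i\le1$, the Cauchy--Schwarz inequality gives $(P_n\psi_\lambda)^2\le n^{-1}\sum_i\psi_\lambda(Z_i)^2/q_i$. Equality holds for $q_i=\psi_\lambda(Z_i)/P_n\psi_\lambda$. Truncation increases $1/q_i$ by at most $s/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:pilot}}

\begin{proof}
Let $\sigma_+=\sigma+\bar\sigma$. Then $P\chi\le2$ and $1/\chi=(\bar\sigma/\sigma_+)\vee(s/n)$, which gives the bound on $T$. By \eqref{e:T},
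\[
D\sup_x(\sigma/\chi)^2\le D\bar\sigma^2+DN(s/n)^2\le3NT=o(sT).
\]

Let $E=A^{-1/2}(\hat H-H)A^{-1/2}$. One has $\pm(\hat H-H_{k_n})\preceq a_-^{-1}\|\tilde a-a\|_\infty H_{k_n}$, so Lemma~\ref{l:op} gives $\|E\|=o_\PP(1)$. Moreover,
\[
\hat\sigma^2=\langle\phi,(\mathrm{id}+E)^{-1}\phi\rangle_\HH,\qquad
\hat\nu^2=\langle\phi,(\mathrm{id}+E)^{-1}(J^2+E)(\mathrm{id}+E)^{-1}\phi\rangle_\HH .
\]
Hence $|\hat\sigma-\sigma|+|\hat\nu-\nu|\le o_\PP(1)\sigma$, uniformly in $x$. By Lemma~\ref{l:basic}(c), $P_n\hat\sigma=(1+o_\PP(1))\bar\sigma$. There is therefore a deterministic $\delta_n\to0$ such that, with probability tending to one, the functions in \eqref{e:psihat} satisfy
\[
|\hat\Psi-\Psi|\le\varrho_n\sigma_+,\qquad\hat\Psi\wedge\Psi\ge\alpha\sigma_+/2,\qquad\text{where }\varrho_n=\omega_{\delta_n}+\delta_n(1+\Lambda).
\]
By Lemma~\ref{l:basic}, $\sup_x\E[\varrho_n\mid X=x]\to0$ and $P_n\hat\Psi=P\Psi+o_\PP(\bar\sigma)$. Also $2\alpha\bar\sigma\le P\Psi\le C\bar\sigma$.

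Before truncation, $1/q_i=P_n\hat\Psi/\hat\Psi(Z_i)$ and $1/\bar q=P\Psi/\Psi$. With probability tending to one, both are at most $C\bar\sigma/\sigma_+$, and
\[
\Big|\frac1{q_i}-\frac1{\bar q(Z_i)}\Big|\le\frac{C\bar\sigma}{\sigma_+(X_i)}\big(o_\PP(1)+1\wedge\varrho_n(Z_i)\big),
\]
uniformly in $i$. Truncation replaces each of the two by its maximum with $s/n$. It keeps them below $C/\chi$ and does not increase their difference. This proves Assumption~\ref{a:floor} and the bound on $\chi/\bar q$.

For every $M$, $\E[\Lambda^2(1\wedge\varrho_n)\mid X]\le M^2\E[\varrho_n\mid X]+\upsilon(M)$. So this conditional mean tends to $0$ uniformly. Since $\bar\sigma/\sigma_+\le1/\chi$, Markov's inequality gives the rest of Assumption~\ref{a:stab}.

Finally, $\psi_\lambda\le\Lambda\sigma$ and $\psi_\lambda\le\Psi$. Therefore
\[
V(\pi)=P_n[\psi_\lambda^2/\bar q]+\iota\frac snP_n\psi_\lambda^2+o_\PP(T)\le P\Psi\cdot P_n\psi_\lambda+\frac snP_n\psi_\lambda^2+o_\PP(T).
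\]
We conclude with $P\Psi=P\psi_\lambda+2\alpha\bar\sigma$, Lemma~\ref{l:basic}(c) and \eqref{e:T}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

\begin{lemma}\label{l:matern}
In the setting of Section~\ref{sec:rates}, for bounded $\lambda$,
\[
\sigma^2\le C\lambda^{-\theta}p^{\theta-1},\qquad\bar\sigma^2\le C\lambda^{-\theta},\qquad\mu_j\asymp j^{-1/\beta},\qquad D\asymp P\nu^2\asymp\lambda^{-\beta}.
\]
\end{lemma}

\begin{proof}
Here $a=1$, and the norm of $\HH$ is equivalent to that of $W^{m,2}(\R^d)$. On the unit cube $I$ centered at $x$, the Sobolev interpolation inequality (Adams and Fournier, 2003, Chapter~5) reads $\|u\|_{L^\infty(I)}\le C\|u\|_{L^2(I)}^{1-\theta}\|u\|_{W^{m,2}(I)}^\theta$. Since $p\asymp p(x)$ on $I$, we get $u(x)^2\le Cp(x)^{\theta-1}\lambda^{-\theta}\|u\|_A^2$. This is the first bound. The second follows, because $\beta<(1+\theta)/2$ makes $p^{(1+\theta)/2}$ integrable. Using also $\sigma^2\le\kappa^2/\lambda$ and $\theta<\beta<1$,
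\[
D\le C\lambda^{-\theta}\int_{\{p>\lambda\}}p^\theta+\frac{\kappa^2}\lambda\int_{\{p\le\lambda\}}p\le C\lambda^{-\beta}.
\]
At $\lambda=\mu_j$ one has $D\ge j/2$, so $\mu_j\le Cj^{-1/\beta}$.

Conversely, a ball of radius $Cj^{1/d}$ around $0$ contains $j$ translates of a fixed smooth bump with disjoint supports. On their span, $\|u\|_a^2\ge cj^{-1/\beta}\|u\|_\HH^2$. The min-max principle gives $\mu_j\ge cj^{-1/\beta}$. Finally, $D\ge P\nu^2=\sum_j\mu_j^2/(\mu_j+\lambda)^2\ge c\lambda^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Assumptions \ref{a:kernel}--\ref{a:range} hold in both parts, with $B_n=C\sqrt{\log(s/\lambda)}$. The excess risk of $h$ is $\frac12\|h-h_0\|_a^2$, and $e_\lambda=-\lambda A^{-1}h_0$.

(i) For the piloted scheme, Theorem~\ref{t:pilot} and Lemma~\ref{l:matern} give
\[
T\le C\big(\lambda^{-\theta}+s\lambda^{-\beta}/n\big).
\]
For the explicit scheme, let $\psi(x)=(1+\|x\|)^{d(1-\theta)/(2\beta)}$. Then $1\le\psi\asymp p^{(\theta-1)/2}$ and $P\psi<\infty$. So Assumption~\ref{a:floor} holds with $\chi=(1+\psi/P\psi)\wedge(n/s)$. Since $P[\sigma^2/\psi]\le C\lambda^{-\theta}\int p^{(1+\theta)/2}$, the same bound on $T$ holds.

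As $s=\lambda^{-(1+\theta)}$ and $n\ge\lambda^{-(1+\beta)}$, we get $r^2=O(\lambda)$. Theorem~\ref{t:lin} then gives $\|v\|_\infty\le\kappa\|v\|_\HH=o_\PP(1)$, and hence $\|v\|_a^2=o_\PP(\lambda)$. It also gives $\|U\|_a^2=O_\PP(\lambda)$. Together with $\|e_\lambda\|_a^2\le\lambda\|h_0\|_\HH^2$, this proves (i).

(ii) Let $(\varphi_j)$ be $\HH$-orthonormal eigenvectors of $H$, and take $h_0=\sum_j\varphi_j/(\sqrt j\log(j+1))$. Keeping the indices between $\lambda^{-\beta}$ and $2\lambda^{-\beta}$, and using $\lambda\ge1/s$, we find
\[
\|e_\lambda\|_a^2=\sum_j\frac{\lambda^2\mu_j}{(\mu_j+\lambda)^2\,j\log^2(j+1)}\ge\frac{c\lambda}{\log^2s}.
\]
Assumption~\ref{a:floor} holds with $\chi\equiv1$, so $T=D\to\infty$. Since the pilot is consistent, with probability tending to one $q_i\le C(1+|Y_i-h_0(X_i)|)$ for all $i$. By Lemmas \ref{l:basic}(c) and \ref{l:matern}, with probability tending to one,
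\[
V(\pi)\ge c\,P_n\big[\nu^2\one_{\{1\le|y-h_0(x)|\le2\}}\big]\ge c'D .
\]
Clipping at a finite $R>\|h_0\|_\infty$ can only decrease $\|h^*-h_0\|_a$. So Theorem~\ref{t:risk} bounds the excess risk from below by a constant times $\lambda/\log^2s+\lambda^{-\beta}/s$, with probability tending to one. One of $\lambda$ and $\lambda^{-\beta}/s$ is at least $s^{-1/(1+\beta)}$, which proves (ii).
\end{proof}

\end{document}
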